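\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\th}{\theta}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{{\rm Var}}
\newcommand{\e}{{\rm e}}
\def\cl#1{{\mathcal #1}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\nH#1{\Vert #1\Vert_{\cl H}}
\def\tin#1{\par\noindent\hskip3em\llap{#1\enspace}\ignorespaces}
\newcommand{\proof}{\noindent{\it Proof}.\ }
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf Large deviations of Gaussian probabilities\\ without exponential tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the sequences of Gaussian r.v.'s in a separable Banach space that satisfy the full Large Deviation Principle, with no compactness assumption on the level sets of the rate function. Such a sequence is either exponentially tight, or is eventually carried by the domain of its own rate function and satisfies the upper bound on every Borel set. In the second case, for centered sequences with bounded covariances, the principle holds in the Hilbert norm defined by the rate function.
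\end{abstract}

\section{Introduction}
Let $(X_n)_n$ be Gaussian r.v.'s, possibly degenerate and not centered, with values in a real separable Banach space $(E,|\cdot|)$. Let $0<g_n\to\infty$ be a speed function and set $Y_n=g_n^{-1/2}X_n$. A {\it rate function} is a lower semicontinuous (l.s.c.) map $I:E\to[0,+\infty]$. It is {\it good} if its level sets are compact. The sequence $(Y_n)_n$ satisfies the Large Deviation Principle (LDP) with rate function $I$ if
$$
\limsup_{n\to\infty}\frac1{g_n}\log\P(Y_n\in F)\le-\inf_FI,\qquad
\liminf_{n\to\infty}\frac1{g_n}\log\P(Y_n\in G)\ge-\inf_GI
$$
for all closed sets $F$ and all open sets $G$. It is {\it exponentially tight} if for every $R$ there is a compact set $K$ with $\limsup_n g_n^{-1}\log\P(Y_n\notin K)\le-R$. When the LDP holds, exponential tightness is equivalent to $I$ being good (\cite{LS}; \cite{DZ}, Lemma 1.2.18 and Exercise 4.1.10).

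Baldi \cite{B} proves that tightness of $(X_n)_n$ implies exponential tightness of $(Y_n)_n$, and deduces the LDP at every speed when $(X_n)_n$ converges in law (see also \cite{Ch}). Arcones \cite{Ar} gives necessary and sufficient conditions for the LDP of Gaussian processes in $\ell_\infty(T)$. These involve equicontinuity on a totally bounded index set, and so concern good rate functions.

Example 5.3 of \cite{B} lies outside these results. It is the sequence
\begin{equation}\label{ex}
X_n=(\xi_1,\dots,\xi_n,0,0,\dots)\in c_0,\qquad \xi_k \mbox{ i.i.d. } N(0,1),
\end{equation}
whose covariances converge although exponential tightness fails. One may ask whether the LDP fails too and, more generally, {\it which Gaussian sequences satisfy the LDP without being exponentially tight}. We answer this question completely. For \eqref{ex} the LDP holds if and only if $g_n/n\to\infty$.

Let $m_n=\E[Y_n]$ and $\sigma_n(\th)^2=\Var\langle\th,X_n\rangle$ for $\th\in E'$. Let $\Vert\cdot\Vert_n$ be the Reproducing Kernel Hilbert Space (RKHS) norm of $X_n-\E[X_n]$, set equal to $+\infty$ outside that space, and let
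$$
I_n(x)=\tfrac12\Vert x-m_n\Vert_n^2\ .
$$
Recall that $(I_n)_n$ {\it $\Gamma$-converges} to $I$ if $\liminf_nI_n(x_n)\ge I(x)$ whenever $x_n\to x$, and every $x$ has a {\it recovery sequence}, i.e. a sequence $x_n\to x$ with $I_n(x_n)\to I(x)$.

\begin{theorem}\label{main}
The sequence $(Y_n)_n$ satisfies the LDP with rate function $I$ if and only if both of the conditions
\tin{$(\Gamma)$} $(I_n)_n$ $\Gamma$-converges to $I$,
\tin{\rm(S)} $g_n^{-1}\log\P(|Y_n-m_n|<\ep)\to0$ for every $\ep>0$,

\noindent hold, together with at least one of the conditions
\tin{\rm(K)} $\bigcup_n\{I_n\le r\}$ is relatively compact for every $r>0$,
\tin{\rm(D)} $\E[I(Y_n)]\to0$ and, for some $\delta_n\to0$ and all large $n$,
\begin{equation}\label{dom}
I\le(1+\delta_n)I_n+\delta_n\quad\mbox{on }E\ .
\end{equation}
When the LDP holds, {\rm(K)} is equivalent to exponential tightness.
\end{theorem}

We call a rate function $I\not\equiv+\infty$ {\it quadratic} if there is a seminorm $\nH\cdot$, with values in $[0,+\infty]$ and satisfying the parallelogram law, such that
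\begin{equation}\label{quad}
I(x+h)+I(x-h)=2I(x)+\nH h^2,\qquad x,h\in E\ .
\end{equation}
The seminorm is then determined by $I$, and the domain $\cl D=\{I<+\infty\}$ is a translate of the vector space $\cl H=\{\nH\cdot<+\infty\}$.

\begin{theorem}\label{rigid}
Assume that $(Y_n)_n$ satisfies the LDP with rate function $I$ and is not exponentially tight. Then $I$ is quadratic and
\tin{a)} $Y_n\in\cl D$ a.s. for all large $n$;
\tin{b)} $\limsup_ng_n^{-1}\log\P(Y_n\in A)\le-\inf_AI$ for every Borel set $A\subset E$;
\tin{c)} the LDP holds in $\cl D$ for the distance $d(x,y)=|x-y|+\nH{x-y}$.

\noindent If moreover the $X_n$ are centered and $\sup_n\sigma_n(\th)<+\infty$ for every $\th\in E'$, then $\cl D=\cl H$ is a separable Hilbert space, $I=\frac12\nH\cdot^2$, and the LDP holds in the norm of $\cl H$.
\end{theorem}

This is the opposite of the classical picture. In Schilder's theorem the domain of the rate function has probability $0$, so a) and b) are both false. Thus a loss of compactness forces the LDP, if it survives, to hold in a much stronger form. This fails for log-concave laws, even in $\R^2$ (Example \ref{logc}).

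To our knowledge, the necessity of (D) and Theorem \ref{rigid} are new. The case (K) is essentially known \cite{Ar}, and we include a short proof for completeness. The use of isoperimetry for the upper bound comes from Ben Arous and Ledoux \cite{BL}. For the link between $\Gamma$-convergence and large deviations see \cite{Ma}, and for $\Gamma$-convergence of RKHS norms see \cite{AKLS}. Upper bounds on all Borel sets were studied by Slaby \cite{Sl} for sums of i.i.d. vectors in $\R^d$.

In \S\ref{closed} we prove the key estimate, Theorem \ref{key}, and in \S\ref{ld} the two theorems above. In \S\ref{cons} we derive a criterion in terms of covariances and determine the possible speeds and rate functions. Examples are collected in \S\ref{exs}.

\section{Closed sets and Borel sets}\label{closed}
We write $\Phi$ for the $N(0,1)$ distribution function and $B_n=\{\Vert\cdot\Vert_n\le1\}$. We use repeatedly that $g_n^{-1}\log\Phi(-s\sqrt{g_n})\to-s^2/2$ for $s\ge0$.

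The following facts are classical \cite{Bo}. The set $B_n$ is compact and $\max_{B_n}\langle\th,\cdot\rangle=\sigma_n(\th)$. The covariance operator $Q_n:E'\to E$ of $X_n$ satisfies $\Vert Q_n\th\Vert_n=\sigma_n(\th)$. The functions $I_n$ and $\Lambda_n(\th)=\langle\th,m_n\rangle+\frac12\sigma_n(\th)^2$ are convex conjugates of each other. By the Cameron--Martin formula and Anderson's inequality,
\begin{equation}\label{ball}
\e^{-g_nI_n(x)}\,\P(|Y_n-m_n|<\ep)\le\P(|Y_n-x|<\ep)\le\P(|Y_n-m_n|<\ep)\ .
\end{equation}
We also need the shift inequality \cite{KL} and the Gaussian isoperimetric inequality \cite{Bor}, \cite{ST}. For a Borel set $A$, $a\in\R$, $\Vert h\Vert_n<+\infty$ and $t\ge0$, they read
\begin{align}
\P(Y_n\in A)\le\Phi(a)\ &\Longrightarrow\ \P(Y_n\in A+h)\le\Phi(a+\sqrt{g_n}\,\Vert h\Vert_n),\label{shift}\\
\P(Y_n\in A)\ge\Phi(a)\ &\Longrightarrow\ \P(Y_n\in A+tB_n)\ge\Phi(a+\sqrt{g_n}\,t).\label{iso}
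\end{align}
Finally, if $G$ is open and convex, then
\begin{equation}\label{chern}
\P(Y_n\in G)\le\exp\bigl(-g_n\inf_GI_n\bigr)\ .
\end{equation}
Indeed, let $0<r<\inf_GI_n$. Separating $G$ from $m_n+\sqrt{2r}B_n$ gives $\th$ with $\langle\th,y-m_n\rangle>\sqrt{2r}\,\sigma_n(\th)$ for all $y\in G$, and this half-space has probability at most $\e^{-g_nr}$.

We say that $(X_n)_n$ {\it has an escaping direction} if there is a sequence $(\th_n)_n\subset E'$, weak$^*$ convergent to $0$, such that $\sigma_n(\th_n)\ge1$ for all large $n$. In \eqref{ex} the $n$-th coordinate is one. The next result says that, for such sequences, the complement of a convex set is no more likely on the exponential scale than its closed subsets.

\begin{theorem}\label{key}
Assume that $(X_n)_n$ has an escaping direction. Let $C\subset E$ be a convex Borel set and let $r>0$. If
$$
\limsup_{n\to\infty}\frac1{g_n}\log\P(Y_n\in F)\le-r
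$$
for every closed set $F$ disjoint from $C$, then the same bound holds for $F=E\setminus C$.
\end{theorem}
\proof Fix $0<2\ep<s<\sqrt{2r}$ and let
$$
A_n=\{x\notin C;\ |\langle\th_n,x\rangle|\ge\ep\}\ .
$$
By inner regularity there are compact sets $K_n\subset A_n$ with $\P(Y_n\in K_n)\ge\frac12\P(Y_n\in A_n)$.

The set $F=\bigcup_nK_n$ is closed. Otherwise there would be points $x_j\in K_{n_j}$, with $n_j\to\infty$, converging to some $x$. As $(\th_n)_n$ is bounded by the Banach--Steinhaus theorem, we would get
$$
\ep\le|\langle\th_{n_j},x_j\rangle|\le|\langle\th_{n_j},x\rangle|+|x_j-x|\sup_n|\th_n|\to0\ .
$$
Since $F$ is disjoint from $C$, the assumption gives, for $n$ large,
\begin{equation}\label{An}
\P(Y_n\in A_n)\le2\P(Y_n\in F)\le\Phi(-s\sqrt{g_n})\ .
\end{equation}

Now let $h_n=2\ep\,\sigma_n(\th_n)^{-2}Q_n\th_n$, so that $\langle\th_n,h_n\rangle=2\ep$ and $\Vert h_n\Vert_n\le2\ep$. We claim that
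\begin{equation}\label{cover}
E\setminus C\subset A_n\cup(A_n+h_n)\cup(A_n-h_n)\ .
\end{equation}
Let $x\notin C\cup A_n$. Then $|\langle\th_n,x\rangle|<\ep$, hence $|\langle\th_n,x\pm h_n\rangle|>\ep$ for both signs. As $C$ is convex and $x\notin C$, one of the two points $x\pm h_n$ is outside $C$. That point belongs to $A_n$, which proves \eqref{cover}.

By \eqref{An}, \eqref{cover} and \eqref{shift}, for $n$ large,
$$
\P(Y_n\notin C)\le3\,\Phi\bigl(-(s-2\ep)\sqrt{g_n}\bigr)\ .
$$
Take logarithms and let $n\to\infty$, then $\ep\to0$ and $s\to\sqrt{2r}$.
\qed

\section{Large Deviations}\label{ld}
We need four lemmas. The first is local and does not involve compactness.

\begin{lem}\label{local}
The LDP with rate function $I$ implies $\inf_EI=0$, $(\Gamma)$ and {\rm(S)}. Conversely, $(\Gamma)$ and {\rm(S)} imply the lower bound for open sets.
\end{lem}
\proof Assume the LDP. The upper bound for $F=E$ gives $\inf_E I=0$. By the lower bound and the second inequality in \eqref{ball},
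$$
\liminf_ng_n^{-1}\log\P(|Y_n-m_n|<\ep)\ge-I(x)
$$
for every $x$, whence (S).

Let $x_n\to x$. The first inequality in \eqref{ball} at $x_n$, condition (S), and the upper bound for the closed ball of center $x$ and radius $2\ep$ give
$$
\liminf_nI_n(x_n)\ge\inf_{|y-x|\le2\ep}I(y)\ .
$$
The right-hand side tends to $I(x)$ as $\ep\to0$, because $I$ is l.s.c. On the other hand, \eqref{chern} and the lower bound give $\limsup_n\inf_{|y-x|<\ep}I_n(y)\le I(x)$ for every $\ep$. A diagonal argument then produces a recovery sequence.

For the converse, apply the first inequality in \eqref{ball} along a recovery sequence of a point of the open set.
\qed

\begin{lem}\label{gam}
Assume $(\Gamma)$ with $I\not\equiv+\infty$. Then $I$ is convex and quadratic, $\nH\cdot$ is l.s.c. on $E$, and $N=\sqrt{2I}$ satisfies
\begin{equation}\label{tri}
N(x+h)\le N(x)+\nH h,\qquad\nH{x-y}\le N(x)+N(y)\ .
\end{equation}
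\end{lem}
\proof On a separable metric space every sequence of functions has a $\Gamma$-convergent subsequence, and $\Gamma$-limits are l.s.c. (\cite{DM}, Theorem 8.5 and Proposition 6.8). Let $\nH\cdot$ be the $\Gamma$-limit of $\Vert\cdot\Vert_n$ along a subsequence. It vanishes at $0$ and is absolutely homogeneous.

Convexity, the triangle inequality, the parallelogram law, \eqref{quad} and \eqref{tri} all hold for $I_n$ and $\Vert\cdot\Vert_n$. Each consists of one or two inequalities in which the vectors on the larger side can be chosen freely, and those on the smaller side are linear combinations of them. For instance, for ``$\le$'' in \eqref{quad} the free vectors are $x$ and $h$, and for ``$\ge$'' they are $x+h$ and $x-h$. Such an inequality passes to the $\Gamma$-limit: take recovery sequences for the free vectors and use the $\liminf$ inequality for the others.
\qed

\begin{lem}\label{esc}
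If $(\Gamma)$ holds and $I$ is not good, then $(X_n)_n$ has an escaping direction.
\end{lem}
\proof Let $r>0$ be such that the closed set $L=\{I\le r\}$ is not compact, and fix $y\in L$. There is a weak$^*$ null sequence $(\eta_k)_k\subset E'$ such that
\begin{equation}\label{gelf}
\sup_{x\in L}\langle\eta_k,x-y\rangle>2\sqrt{2r}\qquad\mbox{for every }k\ .
\end{equation}
This is Gelfand's compactness criterion, whose proof we recall. If $L$ is unbounded, some $\eta\in E'$ is unbounded above on $L$, and we take $\eta_k=\eta/k$. If $L$ is bounded, let $(E_k)_k$ be increasing finite dimensional subspaces with dense union. As $L$ is not totally bounded, there are $c>0$ and $z_k\in L-y$ with ${\rm dist}(z_k,E_k)\ge c$. The Hahn--Banach theorem gives functionals of norm one that vanish on $E_k$ and are $\ge c$ at $z_k$. They are weak$^*$ null, and we multiply them by a large constant.

Fix $k$ and $x\in L$ with $\langle\eta_k,x-y\rangle>2\sqrt{2r}$. Along recovery sequences $x_n\to x$ and $y_n\to y$,
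$$
\langle\eta_k,x_n-y_n\rangle\le\sigma_n(\eta_k)\bigl(\sqrt{2I_n(x_n)}+\sqrt{2I_n(y_n)}\,\bigr)\ .
$$
Hence $\sigma_n(\eta_k)>1$ for $n$ large. Take $\th_n=\eta_{k(n)}$ with $k(n)\to\infty$ slowly enough.
\qed

\begin{lem}\label{tail}
Assume $(\Gamma)$ with $I\not\equiv+\infty$. Then {\rm(D)} is equivalent to
\begin{equation}\label{T}
\limsup_{n\to\infty}\frac1{g_n}\log\P(I(Y_n)>r)\le-r\qquad\mbox{for every }r>0\ .
\end{equation}
\end{lem}
\proof We show that either condition implies both. First, either one implies that, for $0\le r<s$,
\begin{equation}\label{incl}
\{I_n\le r\}\subset\{I\le s\}\qquad\mbox{for $n$ large}\ .
\end{equation}
Under (D) this is clear. Assume \eqref{T}, and suppose that $I_n(x)\le r$ and $I(x)>s$. By convexity, one of the points $x\pm(Y_n-m_n)$ lies in $\{I>s\}$. By symmetry, $\P(I(Y_n-m_n+x)>s)\ge\frac12$. Then \eqref{shift} gives $\P(I(Y_n)>s)\ge\Phi(-\sqrt{2rg_n})$. By \eqref{T} this can happen for finitely many $n$ only.

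Taking $r=0$ in \eqref{incl} gives $N(m_n)\to0$. By \eqref{tri} we have $2\nH h\le N(m_n+h)+N(m_n-h)$, so taking $r=\frac12$ gives
$$
\tau_n:=\max\Bigl(1,\ \sup_{h\in B_n}\nH h\Bigr)\to1\ .
$$
Hence, for $n$ large,
\begin{equation}\label{lip}
N(x+h)\le N(x)+\tau_n\Vert h\Vert_n,\qquad x,h\in E\ .
\end{equation}
With $x=m_n$ this reads $N\le N(m_n)+\tau_n\sqrt{2I_n}$. Squaring, and using $2ab\le a+ab^2$ with $a=N(m_n)$, we obtain \eqref{dom}.

Next, either condition implies that, for every $\ep>0$, $\P(N(Y_n)\le\ep)\ge\frac12$ for $n$ large. For such $n$, \eqref{iso} and \eqref{lip} give
$$
\P\bigl(N(Y_n)>\ep+\tau_nt\bigr)\le\Phi(-t\sqrt{g_n})\qquad\mbox{for every }t\ge0\ .
$$
As $\ep$ is arbitrary, \eqref{T} follows. The same estimate gives $\E[N(Y_n)^2]\le2\ep^2+2\tau_n^2/g_n$, so $\E[I(Y_n)]\to0$.
\qed

\noindent{\it Proof of Theorem \ref{main}. Necessity.} Lemma \ref{local} gives $(\Gamma)$ and (S). Suppose that $I$ is not good. By Lemmas \ref{gam} and \ref{esc}, Theorem \ref{key} applies to the convex set $C=\{I\le r\}$, its assumption being a consequence of the upper bound. We obtain \eqref{T}, hence (D).

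Suppose now that $I$ is good. Let $I_{n_j}(x_j)\le r$. To prove (K) we must extract a convergent subsequence from $(x_j)_j$. Since each set $\{I_n\le r\}$ is compact, we can assume $n_j\to\infty$. Let $K=\{I\le r+1\}$ and $F_\ep=\{{\rm dist}(\cdot,K)\ge\ep\}$. If ${\rm dist}(x_j,K)\ge2\ep$ along a subsequence, then \eqref{ball} and (S) give
$$
\limsup_ng_n^{-1}\log\P(Y_n\in F_\ep)\ge-r\ .
$$
This contradicts the upper bound, as $\inf_{F_\ep}I\ge r+1$. So ${\rm dist}(x_j,K)\to0$, and we conclude because $K$ is compact.

\smallskip
\noindent{\it Sufficiency.} The lower bound follows from Lemma \ref{local}. Under (D) we have $I\not\equiv+\infty$, and \eqref{T} gives the upper bound for every Borel set $A$, since $A\subset\{I>r\}$ for $r<\inf_AI$.

Assume (K). Let $F$ be closed and $0<r<\inf_FI$. By (K) and $(\Gamma)$ there is $\ep>0$ such that ${\rm dist}(F,\{I_n\le r\})\ge\ep$ for $n$ large. Thus, if $U_n$ is the open ball of center $m_n$ and radius $\ep$, the set $U_n+\sqrt{2r}B_n$ is disjoint from $F$. For every $\eta>0$, (S) gives $\P(Y_n\in U_n)\ge\Phi(-\eta\sqrt{g_n})$ for $n$ large. By \eqref{iso},
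$$
\P(Y_n\in F)\le\Phi\bigl(-(\sqrt{2r}-\eta)\sqrt{g_n}\bigr),
$$
and the upper bound follows.

Finally, under $(\Gamma)$ the set $\{I\le r\}$ lies in the closure of $\bigcup_n\{I_n\le r+1\}$. So, when the LDP holds, (K) is equivalent to $I$ being good, i.e. to exponential tightness.
\qed

\noindent{\it Proof of Theorem \ref{rigid}.} The function $I$ is quadratic by Lemma \ref{gam}. By Theorem \ref{main}, (D) holds, and therefore so does \eqref{T}. These give a) and b).

For c), fix $x\in\cl D$ and $\delta>0$. By lower semicontinuity there is $0<\ep<\delta$ such that $I>I(x)-\delta$ on the ball of center $x$ and radius $\ep$. Let
$$
V=\{y;\ |y-x|<\ep,\ I(y)<I(x)+\delta\}\ .
$$
For $y\in V$, \eqref{quad} gives
$$
\tfrac14\nH{y-x}^2=I(x)+I(y)-2I\bigl(\tfrac{x+y}2\bigr)\le3\delta\ .
$$
Hence every $d$-neighborhood of $x$ contains a set of the form $V$.

The graph of $I$ over $\cl D$ is a separable subset of $E\times\R$, so it follows that $(\cl D,d)$ is separable. Its balls are Borel sets of $E$, because $\nH\cdot$ is l.s.c. Therefore all its Borel sets are Borel in $E$, and the upper bound is contained in b). The function $I$ is $d$-continuous by \eqref{tri}. For the lower bound, write
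$$
\P(Y_n\in V)\ge\P(|Y_n-x|<\ep)-\P\bigl(I(Y_n)>I(x)+\delta/2\bigr)\ .
$$
The first term is at least $\e^{-g_n(I(x)+o(1))}$, and by \eqref{T} the second is negligible in comparison. This proves c).

If the $X_n$ are centered, then $I$ is even and $I(0)=0$, so \eqref{quad} gives $I=\frac12\nH\cdot^2$. If also $\sup_n\sigma_n(\th)<+\infty$ for every $\th$, the Banach--Steinhaus theorem gives $\sigma_n(\th)\le c|\th|$. Thus $|\cdot|\le c\Vert\cdot\Vert_n$ and, in the limit, $|\cdot|\le c\nH\cdot$. So $d$ is equivalent to the norm $\nH\cdot$, which is complete on $\cl H$ because it is l.s.c. on $E$.
\qed

\section{Covariances, speeds and rate functions}\label{cons}
We first consider centered sequences for which the limit
\begin{equation}\label{Lam}
\Lambda(\th)=\lim_{n\to\infty}\frac1{g_n}\log\E\bigl[\e^{g_n\langle\th,Y_n\rangle}\bigr]=\lim_{n\to\infty}\tfrac12\sigma_n(\th)^2
\end{equation}
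exists and is finite for every $\th\in E'$. Let $\Lambda^*$ be its convex conjugate on $E$. The next statement says what must replace exponential tightness in the Ellis--G\"artner theorem for such sequences.

\begin{cor}\label{cov}
Let the $X_n$ be centered and satisfy \eqref{Lam}. Consider the following condition: for some $\delta_n\to0$ and all large $n$,
\begin{equation}\label{cc}
\Lambda_n\le(1+\delta_n)\Lambda\ \mbox{ on }E',\qquad\mbox{and}\qquad\E[\Lambda^*(X_n)]=o(g_n)\ .
\end{equation}
It implies the LDP with rate function $\Lambda^*$. If $(Y_n)_n$ is not exponentially tight, it is also necessary for the LDP to hold with any rate function.
\end{cor}
\proof Assume \eqref{cc} and let $I=\Lambda^*$. Let $\sigma(\eta,\th)=\lim_n\langle\eta,Q_n\th\rangle$ and $\sigma(\th)=\sqrt{2\Lambda(\th)}$. As before, $\sigma(\th)\le c|\th|$ for some $c>0$. Then $I=\frac12\nH\cdot^2$, where
$$
\nH x=\sup\{\langle\th,x\rangle;\ \sigma(\th)\le1\}\ge|x|/c\ .
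$$
Taking conjugates in \eqref{cc} gives $I\le(1+\delta_n)I_n$. This yields (D) and, as $I$ is l.s.c., the $\liminf$ inequality in $(\Gamma)$. Also $\E[|Y_n|^2]\le2c^2\E[I(Y_n)]\to0$, which gives (S).

It remains to find recovery sequences. The symmetric form $b_n(\eta,\th)=(1+\delta_n)\sigma(\eta,\th)-\langle\eta,Q_n\th\rangle$ is nonnegative, so that
$$
b_n(\eta,\th)^2\le b_n(\eta,\eta)\,b_n(\th,\th)\le(1+\delta_n)c^2|\eta|^2\,b_n(\th,\th)\ .
$$
Since $b_n(\th,\th)\to0$, the sequence $Q_n\th$ converges in $E$ to a vector $Q\th$ with $\langle\eta,Q\th\rangle=\sigma(\eta,\th)$. Moreover $\Vert Q_n\th\Vert_n=\sigma_n(\th)\to\sigma(\th)=\nH{Q\th}$, so $Q\th$ has a recovery sequence. Every $x\in\cl H$ defines a bounded linear functional on the pre-Hilbert space $(E',\sigma)$. By the Riesz theorem, $x$ is a $\nH\cdot$-limit of vectors $Q\th$. A diagonal argument completes the proof of $(\Gamma)$, and Theorem \ref{main} applies.

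Conversely, assume the LDP with rate function $I$ and no exponential tightness. Then $(\Gamma)$ and (D) hold. As $I_n$ and $I$ are homogeneous of degree $2$, \eqref{dom} improves to $I\le(1+\delta_n)I_n$, whence $\Lambda_n\le(1+\delta_n)I^*$. Along a recovery sequence, $\Lambda_n(\th)\ge\langle\th,x_n\rangle-I_n(x_n)$, whence $\Lambda\ge I^*$. Thus $\Lambda=I^*$. Since $I$ is convex and l.s.c., $I=\Lambda^*$, and \eqref{cc} follows.
\qed

\begin{cor}\label{geom}
The following are equivalent.
\tin{a)} For some speed function and some centered Gaussian sequence in $E$ satisfying \eqref{Lam}, the LDP holds without exponential tightness.
\tin{b)} There is a bounded non-compact operator $T:\ell_2\to E$.
\end{cor}
\proof Under a), Theorem \ref{rigid} shows that the inclusion of the separable Hilbert space $\cl H$ in $E$ is bounded. It is not compact, since $I$ is not good. Under b), let $(e_k)_k$ be the canonical basis of $\ell_2$ and $X_n=\sum_{k\le n}\xi_kTe_k$. Then $\Lambda_n(\th)$ increases to $\frac12|T'\th|^2$ and $\Lambda^*(Tu)\le\frac12|u|^2$. So \eqref{cc} holds with $g_n=n^2$, and $\Lambda^*$ is not good.
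\qed

For centered sequences, $(\Gamma)$, (K) and \eqref{dom} do not depend on $g$. The admissible speeds are then described by a single threshold. Let
$$
t_n=\inf\{t>0;\ \P(|X_n|<t)\ge\e^{-t^2}\}\ .
$$

\begin{cor}\label{speed}
Let the $X_n$ be centered. Assume that $(\Gamma)$ holds, together with {\rm(K)} or \eqref{dom}. Set $d_n=t_n^2$ if {\rm(K)} holds, and $d_n=t_n^2+\E[I(X_n)]$ otherwise. Then the LDP holds at speed $g$ if and only if $d_n=o(g_n)$. If the assumption fails, the LDP holds at no speed.
\end{cor}
\proof We have $\E[I(Y_n)]=\E[I(X_n)]/g_n$, so by Theorem \ref{main} it suffices to check that (S) is equivalent to $t_n^2=o(g_n)$. Under (S), for every $\ep>0$ we eventually have $\P(|X_n|<\ep\sqrt{g_n})\ge\e^{-\ep^2g_n}$, hence $t_n\le\ep\sqrt{g_n}$. Conversely, if $0<\eta<\ep$ and $t_n<\eta\sqrt{g_n}$, then $\P(|X_n|<\ep\sqrt{g_n})\ge\e^{-\eta^2g_n}$.
\qed

We now drop the centering and describe all the rate functions that occur.

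\begin{theorem}\label{rates}
Let $g$ be a speed function. A rate function $I$ governs the LDP at speed $g$ of some Gaussian sequence in $E$ if and only if $I$ is quadratic and $\inf_EI=0$.
\end{theorem}
\proof Necessity follows from Lemmas \ref{local} and \ref{gam}. Conversely, choose $x_j\in\cl D$ such that the points $(x_j,I(x_j))$ are dense in the graph of $I$ over $\cl D$. Let $V_k\subset\cl D$ be the affine hull of $x_1,\dots,x_k$.

By \eqref{quad} and the parallelogram law, the Borel function $x\mapsto I(x)-\frac12\nH{x-x_1}^2$ satisfies Jensen's equation on $V_k$, so it is affine there. Hence $I$ is a nonnegative polynomial of degree at most $2$ on $V_k$. It attains its minimum $c_k$ at some point $z_k$, and
$$
I(x)=c_k+\tfrac12\nH{x-z_k}^2\quad\mbox{on }V_k,\qquad c_k\to\inf_EI=0\ .
$$
Choose a Euclidean norm $p_k$ on $V_k-z_k$ with $p_k(x_j-z_k)\le1/k$ for $j\le k$. Let $Z_k$ be a standard Gaussian vector of $V_k-z_k$ for the Euclidean norm $(\nH\cdot^2+p_k^2)^{1/2}$. Let $k=k(n)\to\infty$ so slowly that $k+\E[|Z_k|^2]=o(g_n)$, and set $X_n=\sqrt{g_n}\,z_k+Z_k$.

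Then (S) holds by Chebyshev's inequality, and
$$
I_n=I-c_k+\tfrac12p_k(\cdot-z_k)^2\ \mbox{ on }V_k,\qquad I_n=+\infty\ \mbox{ elsewhere}.
$$
Thus $I\le I_n+c_k$ and $\E[I(Y_n)]\le c_k+k/(2g_n)$, which give (D) and the $\liminf$ inequality. Finally $I_n(x_j)\to I(x_j)$ for every $j$, so recovery sequences exist by density. Theorem \ref{main} applies.
\qed

\section{Examples and concluding remarks}\label{exs}
\begin{example}\label{seq}\rm
Consider the sequence \eqref{ex} in $c_0$, or in $\ell_p$ with $1\le p<\infty$, and let $I(x)=\frac12\sum_kx_k^2$. We have $I_n=I$ on the span of the first $n$ unit vectors and $I_n=+\infty$ elsewhere. So $(\Gamma)$ and \eqref{dom} hold, (K) fails, and $\E[I(X_n)]=n/2$.

In $c_0$, and in $\ell_p$ for $p\ge2$, the norm is dominated by that of $\ell_2$, so $t_n^2\le2n$. By Corollary \ref{speed}, {\it the LDP holds if and only if $g_n/n\to\infty$}.

At the speed $g_n=n$ used in \cite{B}, a set violating the upper bound is
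$$
F=\bigcup_{k\ge1}\bigl\{x\in c_0;\ x_j=0\mbox{ for }j>k,\ |x_k|\ge\tfrac12,\ I(x)\ge\tfrac12\bigr\}\ .
$$
It is closed, being a locally finite union of closed sets, and $\inf_FI\ge\frac12$. However,
$$
\P(Y_n\in F)\ge\P\bigl(|\xi_n|\ge\tfrac12\sqrt n\bigr)\,\P(\xi_1^2+\dots+\xi_{n-1}^2\ge n)=\e^{-n/8+o(n)}\ .
$$

In $\ell_p$ with $p<2$ it is condition (S) that decides. On the one hand $\P(|X_n|<1)\ge\P(|\xi_1|<1/n)^n\ge(3n)^{-n}$, so $t_n^2\le n\log(3n)$. On the other hand $\E[\e^{-\lambda|\xi_1|^p}]\le C\lambda^{-1/p}$, and Markov's inequality with $\lambda=nt^{-p}$ gives $\P(|X_n|<t)\le(\e\,Ctn^{-1/p})^n$. Hence $t_n^2\ge c\,n\log n$ for $n$ large whenever $0<c<\frac1p-\frac12$. So {\it the LDP holds if and only if $g_n/(n\log n)\to\infty$}.
\end{example}

\begin{example}\rm
Let $0<\alpha<1$ and let $E$ be the closure, in the $\alpha$-H\"older norm, of the Lipschitz functions on $[0,1]$ vanishing at $0$. Let $\pi_n$ denote linear interpolation at the points $k/n$. These operators have norm at most $3$, and $\pi_nx\to x$ for $x\in E$. Let $X_n=\pi_nW$, where $W$ is a Brownian motion, and let $I(x)=\frac12\int_0^1\dot x^2\,dt$ be Schilder's rate function.

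For $\alpha<\frac12$ we have $X_n\to W$ a.s. in $E$, and by \cite{B} the LDP holds at every speed.

Let $\alpha\ge\frac12$. We have $I_n=I$ on the range of $\pi_n$ and $I_n=+\infty$ elsewhere. Since $I(\pi_nx)\le I(x)$, both $(\Gamma)$ and \eqref{dom} hold. The tent functions of base $2w$ and height $\sqrt w$ have $I=1$ and norm at least $1$, and they tend to $0$ uniformly as $w\to0$. So $I$ is not good. Moreover $\E[I(X_n)]=n/2$, and
$$
|X_n|\le\bigl(2\sup|W|\bigr)^{1-\alpha}\bigl(\sup|\dot X_n|\bigr)^\alpha
$$
is $O((n\log n)^{\alpha/2})$, hence $o(\sqrt n)$, in probability. By Theorem \ref{main}, {\it for $\frac12\le\alpha<1$ the LDP holds if and only if $g_n/n\to\infty$}.
\end{example}

\begin{example}\rm
Let $X_n$ be as in \eqref{ex}. Let $Z=(k^{-1/2}\xi'_k)_k$, where $(\xi'_k)_k$ is an independent copy of $(\xi_k)_k$. Then a.s. $Z\in c_0$ and $Z\notin\ell_2$. Let $X'_n=X_n+\ep_nZ$, where $\ep_n>0$ tends to $0$ as fast as we please.

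The limit \eqref{Lam} is unchanged and $\Lambda^*(X'_n)=+\infty$ a.s. The sequence $(g_n^{-1/2}X_n')_n$ is not exponentially tight, because the $n$-th coordinate of $X'_n$ has variance at least $1$, while the $n$-th coordinate tends to $0$ uniformly on compact sets. By Corollary \ref{cov}, {\it the LDP holds at no speed}. Yet, by Fernique's theorem, this sequence is exponentially equivalent to $(Y_n)_n$, which satisfies the LDP when $g_n/n\to\infty$. So the goodness assumption in Theorem 4.2.13 of \cite{DZ} cannot be dropped, even for Gaussian sequences.
\end{example}

\begin{example}\rm
A Gaussian rate function need not vanish anywhere. On $c_0$ the function $I(x)=\frac12\sum_k2^{-k}(x_k-1)^2$ is continuous and quadratic, and its infimum $0$ is not attained. By Theorem \ref{rates} it governs the LDP of some Gaussian sequence.
\end{example}

\begin{example}\label{logc}\rm
Theorem \ref{rigid} does not extend to log-concave laws. Let $Y_n$ be uniformly distributed on the triangle $T_n\subset\R^2$ with vertices $(\pm n,-1)$ and $(0,1/n)$. Let $g_n=n$, and let $I$ be $0$ on the strip $S=\R\times[-1,0]$ and $+\infty$ elsewhere.

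The triangle has area $n+1$ and eventually contains any given closed disc in the interior of $S$. This gives the lower bound. Since $T_n\setminus S\subset[-1,1]\times(0,1/n]$, a closed set disjoint from $S$ is eventually disjoint from $T_n$. This gives the upper bound. So the LDP holds with a rate function that is not good. But $\P(I(Y_n)=+\infty)=(n+1)^{-2}$, so a) and b) both fail.
\end{example}

We close with the question, raised after Theorem 2.3 of \cite{B}, of whether exponential tightness at every speed implies tightness. The answer is negative.

\begin{example}\rm
Let $X_n=n^{-1/2}(\xi_1,\dots,\xi_n,0,0,\dots)\in\ell_2$. Since $I_n(x)\ge\frac n2|x|^2$, condition (K) holds, and $(\Gamma)$ holds with $I(0)=0$ and $I=+\infty$ elsewhere. Since $\E[|X_n|^2]=1$, (S) holds at every speed. By Theorem \ref{main}, $(Y_n)_n$ is exponentially tight at every speed. But $(X_n)_n$ is not tight, because each coordinate tends to $0$ while $|X_n|\to1$ a.s.
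\end{example}

\end{document}
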